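# The Capacity of Private Information Retrieval From Noncolluding Edge Caches With Multiple Code Rates, and the Large-Library Limit Under Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) from small-cell base stations (SBSs) that cache $F$ files with nested generalized Reed–Solomon codes of dimensions $k_1\ge\dots\ge k_F$, backed by a trusted macro base station. Suppose that $b\ge k_1$ SBSs are in range, any $T$ of them may collude, and the files are sufficiently long. We give a protocol that downloads
$$1+\alpha_1+\alpha_1\alpha_2+\dots+\alpha_1\cdots\alpha_{F-1},\qquad \alpha_i=\min\{1,(k_i+T-1)/b\},$$
symbols per file symbol. It uses no backhaul for $T=1$ and arbitrarily little for $T\ge2$, and it strictly improves the multi-rate protocol of Kumar *et al.* For $T=1$ we prove a matching converse for all one-round protocols, linear or not. This determines the PIR capacity for every number of files and every such choice of dimensions. For every $T$, we also determine the minimum weighted sum of backhaul and download, for a fixed positive weight, in the limit where the largest file popularity tends to zero. It follows that uniform content placement, which is optimal for earlier protocols, can be strictly suboptimal.

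## I. Introduction

A cellular network can relieve its backhaul by storing coded fragments of files in small-cell base stations (SBSs) [1], [2]. With maximum distance separable (MDS) codes, it is natural to give popular files a small code dimension, so that few SBSs suffice to serve them. The caches then hold codes of several rates at once.

Private information retrieval (PIR) [3] lets a user fetch a file without disclosing its index. The PIR capacity, i.e., the best ratio of file size to download, is known for replicated data [4], [5] and for a single MDS code without collusion [6]. For a single $(b,k)$ generalized Reed–Solomon (GRS) code and $T$ colluding servers, put $\alpha=(k+T-1)/b$. The protocol in [7] downloads $1/(1-\alpha)$ symbols per file symbol, and [8] lowers this to $1+\alpha+\dots+\alpha^{F-1}$. The latter value cannot be improved within a restricted class of linear protocols [9], [10], but it can be improved outside that class for some parameters [11], [12]. Replicated files of different lengths are treated in [13], [14]. In all these works the files share one code rate.

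Kumar, Graell i Amat, Rosnes, and Senigagliesi [15] introduced PIR from edge caches with file-dependent rates. Their main theorem [15, Th. 1] applies to nested GRS codes when $k_{\min}$ divides every dimension and $n\ge k_{\max}+T$ queries are sent. The total download per file symbol is
$$\frac{k_{\max}}{k_{\min}}\cdot\frac{n}{n-k_{\max}-T+1}.\tag{1}$$
They showed that, for this protocol, all cached files should use the same rate. A later protocol with a lower backhaul rate [16] led to the same conclusion. We know of no earlier capacity result for file-dependent code rates.

We work with the storage model of [15], one round of queries to the SBSs, and long files. Our results are the following.

- Theorem 1 gives a protocol for all $T$ and all dimensions. It removes the divisibility condition and the factor $k_{\max}/k_{\min}$ in (1), and each file enters the cost through its own dimension rather than through $k_{\max}$.
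- Theorem 2 shows that for $T=1$ this protocol is exactly optimal, provided that the backhaul allowances are ordered like the code dimensions. This covers zero backhaul and minimum backhaul, and it extends the capacity theorem of [6] to multiple rates.
- Theorem 3 determines the optimal weighted communication rate for every $T$ and every placement. For a fixed positive weight and a fixed number of SBSs in range, its error term vanishes with the largest popularity.

We do not claim optimality for $T\ge2$ and a fixed library. Our protocol also needs much longer files and queries than that of [15]. As in [15], upload is not counted.

The construction uses sums indexed by sets of files [4], polynomial masks [7], their combination [8], nested GRS codes [15], and layering [13]. Its new ingredient is a choice of the number of sums of each kind that works for all dimensions simultaneously. The converse removes one file at a time, as in [4], [6], while keeping track of every dimension. To handle collusion, it conditions on responses to resampled queries, which adapts the idea of correlation rounding [17], [18].

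*Notation:* We write $[n]=\{1,\dots,n\}$ and $\mathcal S+m=\mathcal S\cup\{m\}$. A set used as a subscript on a random variable denotes the corresponding tuple. The inner product is $\langle\cdot,\cdot\rangle$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in $q$-ary units.

## II. System Model

The library consists of independent files $X^{(1)},\dots,X^{(F)}$, each uniform on $\mathrm{GF}(q)^L$. The length $L$ may be chosen freely. We write $X^{(>r)}=(X^{(r+1)},\dots,X^{(F)})$. A macro base station (MBS) reaches the whole library through the backhaul.

### A. Content Placement

SBS $l$ is assigned an evaluation point $\kappa_l\in\mathrm{GF}(q)$ and a nonzero multiplier $v_l\in\mathrm{GF}(q)$. The evaluation points are distinct. File $i$ is cut into $L/k_i$ stripes, each viewed as a polynomial $f$ of degree less than $k_i$, and SBS $l$ stores $v_lf(\kappa_l)$ for every stripe.

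We set $k_i=\infty$ if file $i$ is not cached. A cache of $M$ files imposes $\sum_i1/k_i\le M$. A placement is *uniform* if all finite $k_i$ are equal. Files are numbered so that
$$k_1\ge k_2\ge\dots\ge k_F.$$

Let $Y_l$ be the content of SBS $l$. Our lower bounds use only that the files are encoded separately and that the symbols of file $i$ held by any $j\le k_i$ SBSs are independent. They therefore hold for arbitrary MDS codes.

### B. File Request

File $i$ is requested with probability $p_i>0$, and $p_{\max}=\max_ip_i$. With probability $\gamma_b$, exactly $b$ SBSs are in range. The set of SBSs in range is independent of the request and may be known to the spies. We can thus treat each such set separately, and we label its members $1,\dots,b$, with $b\ge1$.

### C. Private Information Retrieval and Problem Formulation

To obtain file $m$, the user draws discrete queries $Q=(Q_1,\dots,Q_b)$ independently of the library. SBS $l$ returns a response $A_l=\phi_l(Q_l,Y_l)$, where $\phi_l$ is an arbitrary function. The user then asks the MBS for whatever is still needed. As in [15], the MBS is trusted and the spies do not observe its traffic.

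**Definition 1.** A protocol achieves PIR against $T$ colluding SBSs if the user always recovers the requested file and, for every $\mathcal T\subseteq[b]$ with $|\mathcal T|\le T$, the distribution of $Q_{\mathcal T}$ does not depend on the request.

The *download rate* $\mathsf D$ is the expected total length of the responses, divided by $L$. By privacy it is the same for all requests. The *backhaul rate* $\mathsf R_m$ is the expected length of the reply of the MBS under request $m$, divided by $L$. Its average is $\mathsf R=\sum_mp_m\mathsf R_m$. Messages are prefix-free given what the user already knows. Hence, under request $m$,
$$\sum_{l=1}^b\mathsf H(A_l\mid Q_l)\le\mathsf DL,\qquad \mathsf H(X^{(m)}\mid Q,A_{[b]})\le\mathsf R_mL.\tag{2}$$

Even without privacy, $\mathsf R_m\ge1-\min\{1,b/k_m\}$. Downloading the entire caches attains this bound privately, so the real question is how small $\mathsf D$ can be for given backhaul rates.

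## III. Private Information Retrieval Protocol

Put $t_i=\min\{b,k_i+T-1\}$ and $\alpha_i=t_i/b$, so that $\alpha_1\ge\dots\ge\alpha_F$. Define
$$\Psi_j=\sum_{m=j}^F\ \prod_{i=j}^{m-1}\alpha_i,\qquad\text{so that}\qquad\Psi_j=1+\alpha_j\Psi_{j+1},\quad\Psi_{F+1}=0.\tag{3}$$
For a nonempty $\mathcal S\subseteq[F]$ let $t_{\mathcal S}=t_{\min\mathcal S}$, and let $t_\emptyset=0$.

Let $\ell_m\le\min\{1,b/k_m\}$ be the fraction of file $m$ that the SBSs are to deliver. The protocol is specified by a *profile*. This consists of nonnegative rational numbers $x_{\mathcal S}$, with $x_\emptyset=0$, and $\pi_m(\mathcal S)$ for $m\notin\mathcal S$, that satisfy the following conditions.

- **C1.** $\pi_m(\mathcal S)\le x_{\mathcal S+m}$.
- **C2.** $\pi_m(\mathcal S)\le(1-t_{\mathcal S}/b)(x_{\mathcal S}+x_{\mathcal S+m})$.
- **C3.** $\sum_{\mathcal S\not\ni m}\pi_m(\mathcal S)=\ell_m$.

Here $x_{\mathcal S}$ is the download spent on sums of the files in $\mathcal S$. The number $\pi_m(\mathcal S)$ is the fraction of file $m$ obtained by cancelling interference from $\mathcal S$.

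Choose a positive integer $\Lambda$ for which all of $\Lambda x_{\mathcal S}/b$, $\Lambda\pi_m(\mathcal S)/b$, and $\beta_i=\Lambda/k_i$ are integers. Let $L=e\Lambda$ and $\mathbb F=\mathrm{GF}(q^e)$, with $e$ chosen later. Bundling $e$ stripes at a time turns file $i$ into a vector $\boldsymbol f_i$ of $\beta_i$ polynomials over $\mathbb F$ of degree less than $k_i$. SBS $l$ then holds $\boldsymbol c^{(i)}_l=v_l\boldsymbol f_i(\kappa_l)$. This only reinterprets the cached data.

### A. Query Construction

A *subquery of type* $\mathcal S$ is a tuple of coefficient vectors $\boldsymbol u_i\in\mathbb F^{\beta_i}$, $i\in\mathcal S$. Its subresponse is $\sum_{i\in\mathcal S}\langle\boldsymbol u_i,\boldsymbol c^{(i)}_l\rangle$. Every SBS receives $\Lambda x_{\mathcal S}/b$ subqueries of each type $\mathcal S$, in a fixed public order. Therefore
$$\mathsf D=\sum_{\mathcal S}x_{\mathcal S}.\tag{4}$$

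Suppose that file $m$ is requested. For each $\mathcal S\not\ni m$, put
$$n_{\mathcal S}=\Lambda(x_{\mathcal S}+x_{\mathcal S+m})/b,\qquad\nu_{\mathcal S}=\Lambda\pi_m(\mathcal S)/b.$$
The user privately arranges the subqueries of types $\mathcal S$ and $\mathcal S+m$ into $n_{\mathcal S}$ *groups with label* $\mathcal S$. Each group contains one subquery from every SBS.

The arrangement is as follows. At SBS $l$, mark $\nu_{\mathcal S}$ subqueries of type $\mathcal S+m$, which is possible by C1. Place them in the groups numbered
$$(l-1)\nu_{\mathcal S}+1,\ \dots,\ l\nu_{\mathcal S}\pmod{n_{\mathcal S}}.$$
Fill the remaining places in any fixed way. A group then contains at most $\lceil b\nu_{\mathcal S}/n_{\mathcal S}\rceil$ marked subqueries, and by C2 this is at most $b-t_{\mathcal S}$.

The coefficient vectors are drawn by two rules, with all draws independent.

1. For each group with label $\mathcal S$ and each $i\in\mathcal S$, draw a uniform vector $\boldsymbol u_i(z)$ of $\beta_i$ polynomials over $\mathbb F$ of degree less than $T$. The subquery of SBS $l$ in this group uses $\boldsymbol u_i(\kappa_l)$.
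2. For each subquery whose type contains $m$, marked or not, draw the coefficient vector of file $m$ uniformly from $\mathbb F^{\beta_m}$.

### B. Response Vectors

The $b$ subresponses of a group with label $\mathcal S$ form the vector
$$\boldsymbol\rho=\big(v_lw(\kappa_l)\big)_{l\in[b]}+\boldsymbol o,\qquad w=\sum_{i\in\mathcal S}\langle\boldsymbol u_i,\boldsymbol f_i\rangle,$$
where $\boldsymbol o$ is the contribution of file $m$. If $\mathcal S=\emptyset$, then $w=0$. Otherwise $\deg w\le k_{\min\mathcal S}+T-2$. In both cases the first term lies in a $(b,t_{\mathcal S})$ GRS code. A parity-check matrix $\boldsymbol H_{\mathcal S}$ of this code over $\mathrm{GF}(q)$ gives
$$\boldsymbol H_{\mathcal S}\boldsymbol\rho=\boldsymbol H_{\mathcal S}\boldsymbol o.\tag{5}$$

View $X^{(m)}$ as a vector in $\mathbb F^\Lambda$. Stacking (5) over all groups gives the user $\boldsymbol G_mX^{(m)}$. The entries of the matrix $\boldsymbol G_m$ are linear forms, defined over $\mathrm{GF}(q)$, in the coefficient vectors of file $m$. The user completes the file by fetching $\Lambda-\operatorname{rank}\boldsymbol G_m$ suitable coordinates from the MBS.

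### C. Privacy and Rates

The following lemma supplies the profile.

**Lemma 1.** *For rational $0=\ell_0\le\ell_1\le\dots\le\ell_F$, there is a profile satisfying C1–C3 with*
$$\sum_{\mathcal S}x_{\mathcal S}=\sum_{j=1}^F(\ell_j-\ell_{j-1})\Psi_j=\sum_{m=1}^F(\Psi_m-\Psi_{m+1})\ell_m.$$

*Proof:* Fix $j$ and let $\mathcal F=\{j,\dots,F\}$. We first treat the case where $\ell_m=1$ for $m\in\mathcal F$ and $\ell_m=0$ otherwise. For nonempty $\mathcal S\subseteq\mathcal F$, set
$$x_{\mathcal S}=\prod_{i\in\mathcal S\setminus\{\min\mathcal S\}}(1-\alpha_i)\prod_{i\in\mathcal F\setminus\mathcal S}\alpha_i.$$
For $m\in\mathcal F$ and $\mathcal S\subseteq\mathcal F\setminus\{m\}$, set
$$\pi_m(\mathcal S)=\prod_{i\in\mathcal S}(1-\alpha_i)\prod_{i\in\mathcal F\setminus(\mathcal S+m)}\alpha_i.$$
All other entries are zero. For $m\in\mathcal F$, the numbers $\pi_m(\mathcal S)$ form a product probability distribution, so C3 holds.

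For $\mathcal S=\emptyset$, conditions C1 and C2 hold because $\pi_m(\emptyset)=x_{\{m\}}$. For nonempty $\mathcal S\subseteq\mathcal F\setminus\{m\}$ and $m\in\mathcal F$, let $s=\min\mathcal S$ and
$$y=\prod_{i\in\mathcal S\setminus\{s\}}(1-\alpha_i)\prod_{i\in\mathcal F\setminus(\mathcal S+m)}\alpha_i.$$
Then
$$\pi_m(\mathcal S)=(1-\alpha_s)y,\qquad x_{\mathcal S}=\alpha_my,\qquad x_{\mathcal S+m}=(1-\alpha_{\max\{s,m\}})y.$$
The inequality $\alpha_{\max\{s,m\}}\le\alpha_s$ gives C1. The inequality $\alpha_{\max\{s,m\}}\le\alpha_m$ gives $x_{\mathcal S}+x_{\mathcal S+m}\ge y$, and hence C2.

The $x_{\mathcal S}$ with $\min\mathcal S=s$ add up to $\prod_{i=j}^{s-1}\alpha_i$, so $\sum_{\mathcal S}x_{\mathcal S}=\Psi_j$. Since C1–C3 are linear, the general case follows by adding these profiles with weights $\ell_j-\ell_{j-1}$. ∎

**Theorem 1.** *Consider the GRS placement of Section II with any $b,T\ge1$. Let $0\le\ell_1\le\dots\le\ell_F$ be rational, with $\ell_m\le\min\{1,b/k_m\}$. For every $\epsilon>0$, there are a file length $L$ and a linear protocol that achieves PIR against $T$ colluding SBSs with*
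$$\mathsf D=\sum_{m=1}^F(\Psi_m-\Psi_{m+1})\ell_m,\qquad\mathsf R_m\le1-\ell_m+\epsilon\quad\text{for all }m.\tag{6}$$
*For $T=1$, this also holds with $\epsilon=0$.*

*Proof:* See Appendix A. ∎

Theorem 1 improves [15, Th. 1] for every number $n$ of queries used there. Let $t=k_{\max}+T-1<n$ and $c=k_{\max}/k_{\min}$, with the extremes taken over the cached files. We may assume $b\le n$, since further SBSs can be ignored. The protocol of [15] has download rate $cb/(n-t)$ and, for a cached file, backhaul rate $c(n-b)/(n-t)$.

If $b\le t$, this backhaul rate is at least $1$, so using the MBS alone is better. If $b>t$, take $\ell_m=(b-t)/(n-t)$ for the cached files. Their backhaul rate in (6) is at most $(n-b)/(n-t)+\epsilon$. Bounding (3) by the infinite geometric series with ratio $t/b$ gives $\mathsf D<b/(n-t)$.

### D. Example

Let $T=1$, $b=3$, $(k_1,k_2,k_3)=(2,1,1)$, and $\ell_1=\ell_2=\ell_3=1$. With $\Lambda=54$, each SBS receives the following $34$ subqueries.

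| Type | {1} | {2} | {3} | {1,2} | {1,3} | {2,3} | {1,2,3} |
|---|---|---|---|---|---|---|---|
| Number | 2 | 4 | 4 | 4 | 4 | 8 | 8 |

Suppose that file 3 is requested. The labels $\emptyset,\{1\},\{2\},\{1,2\}$ have $4,6,12,12$ groups, and their groups yield $3,1,2,1$ equations each. The total is $12+6+24+12=54$ equations. The download rate is $102/54=17/9$, whereas (1) gives $6$.

File 3 occurs in $72$ subresponses, although only $54$ are marked. This surplus is what lets one table serve requests for files of both dimensions.

## IV. Download Rate Analysis

The lower bounds of this section and the next both come from one inequality.

**Lemma 2.** *Consider any protocol that achieves PIR against $T$ colluding SBSs, and let $K\ge2$ be an integer. There are nonnegative numbers $\delta_m$ and $\eta_m$, $m\in[F]$, such that $\sum_m\delta_m\le\mathsf D$,*
$$1-\mathsf R_m\le\delta_m+\sum_{i<m}(1-\alpha_i)\delta_i+\eta_m\qquad\text{for all }m,\tag{7}$$
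*and*
$$\sum_mp_m\eta_m\le\Big(p_{\max}K^{K-1}+\frac{b+1}{K-1}\Big)\mathsf D.\tag{8}$$
*For $T=1$, one can take $\eta_m=0$ for all $m$.*

*Proof:* See Appendix B. ∎

Informally, $\delta_i$ is the part of the download that involves file $i$ but no earlier file. A later file can use at most a fraction $1-\alpha_i$ of that part.

### A. Noncolluding Case

**Theorem 2.** *Let $T=1$. Every protocol satisfies*
$$\mathsf D\ge\sum_{m=1}^F(\Psi_m-\Psi_{m+1})(1-\mathsf R_m).\tag{9}$$
*For the GRS placement and $\ell_1,\dots,\ell_F$ as in Theorem 1, the download rate in (6) is therefore the minimum subject to $\mathsf R_m\le1-\ell_m$ for all $m$. In particular, if $b\ge k_1\ge\dots\ge k_F$, the PIR capacity without backhaul is*
$$\left(1+\frac{k_1}{b}+\frac{k_1k_2}{b^2}+\dots+\frac{k_1k_2\cdots k_{F-1}}{b^{F-1}}\right)^{-1}.\tag{10}$$

*Proof:* Put $\lambda_m=\Psi_m-\Psi_{m+1}=1-(1-\alpha_m)\Psi_{m+1}$. Since the $\alpha_i$ are nonincreasing, $\Psi_{m+1}\le\sum_{j=0}^{F-m-1}\alpha_m^j$, and so $\lambda_m\ge0$.

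Multiply (7), with $\eta_m=0$, by $\lambda_m$ and sum over $m$. By (3), the coefficient of $\delta_i$ is
$$\lambda_i+(1-\alpha_i)\sum_{m>i}\lambda_m=\lambda_i+(1-\alpha_i)\Psi_{i+1}=1.$$
Thus $\sum_m\lambda_m(1-\mathsf R_m)\le\sum_i\delta_i\le\mathsf D$, which is (9).

Since $\lambda_m\ge0$, the constraints $\mathsf R_m\le1-\ell_m$ imply $\mathsf D\ge\sum_m\lambda_m\ell_m$. Theorem 1 attains this value. Taking all $\ell_m=1$ gives $\mathsf D=\Psi_1$, and hence (10). ∎

For equal dimensions, (10) is the capacity found in [6].

### B. Minimum Backhaul

The fractions $\ell_m=\min\{1,b/k_m\}$ are nondecreasing in $m$, so Theorem 2 applies to them. For $T=1$, the least download that achieves privacy at the optimal backhaul rate of a nonprivate system is therefore exactly
$$\sum_{m:\,k_m\ge b}\frac b{k_m}+\Psi_j.$$
Here $j$ is the first index with $k_j<b$, or $j=F+1$ if there is none.

## V. Weighted Communication Rate

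As in [15], we combine the two costs with a weight $\theta$. For a given placement and $b$ SBSs in range, let $\mathsf C_b^*(\theta)$ be the infimum of $\mathsf R+\theta\mathsf D$ over all protocols and file lengths. The optimum for the network is $\mathsf C^*=\sum_b\gamma_b\mathsf C_b^*(\theta)$, where $\mathsf C_0^*=1$.

Let $P(k)=\sum_{m:\,k_m\le k}p_m$, and define
$$\mathsf E_b(\theta)=\min\left\{1,\ \min_{1\le k\le b-T}\Big[1-P(k)+\frac{\theta b}{b-k-T+1}\Big]\right\},$$
with $\mathsf E_b(\theta)=1$ if $b\le T$. Put $\varepsilon_b=p_{\max}$ if $T=1$, and otherwise
$$\varepsilon_b=\min_{K\in\{2,3,\dots\}}\Big(p_{\max}K^K+\frac{b+1}{K-1}\Big).$$
For fixed $b$, we have $\varepsilon_b\to0$ as $p_{\max}\to0$, although the convergence is slow for $T\ge2$.

**Theorem 3.** *For every $T\ge1$, every GRS placement, and every $\theta\ge\varepsilon_b$,*
$$\mathsf E_b(\theta)-b\,\varepsilon_b\le\mathsf C_b^*(\theta)\le\mathsf E_b(\theta).$$
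*In particular, for fixed $b$ and $\theta>0$, the difference $\mathsf E_b(\theta)-\mathsf C_b^*(\theta)$ tends to zero as $p_{\max}\to0$, uniformly over all placements.*

*Proof:* Using only the MBS costs $1$. For $k\le b-T$, apply Theorem 1 with $\ell_m=1$ if $k_m\le k$ and $\ell_m=0$ otherwise. This gives $\mathsf R\le1-P(k)+\epsilon$ and, by (3), $\mathsf D\le b/(b-k-T+1)$. Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, take any protocol and apply Lemma 2, with the minimizing $K$ if $T\ge2$. Since $\sum_mp_m\delta_m\le p_{\max}\mathsf D$, we have
$$\sum_mp_m(\delta_m+\eta_m)\le\varepsilon_b\mathsf D.$$
Define
$$\sigma_m=\min\Big\{1,\sum_{i<m}(1-\alpha_i)\delta_i\Big\},\qquad\zeta_i=\sigma_{i+1}-\sigma_i.$$
Then $0\le\zeta_i\le(1-\alpha_i)\delta_i$ and $\sum_i\zeta_i\le1$. By (7) and $\mathsf R_m\ge0$, we have $1-\mathsf R_m\le\delta_m+\eta_m+\sigma_m$. Averaging over $m$ gives
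$$1-\mathsf R\le\varepsilon_b\mathsf D+\sum_i\zeta_i\sum_{m>i}p_m\le\varepsilon_b\mathsf D+\sum_i\zeta_iP(k_i).$$

Let $\mathcal I=\{i:\zeta_i>0\}$. Every $i\in\mathcal I$ has $\alpha_i<1$, that is, $k_i\le b-T$. Moreover, $\mathsf D\ge\sum_{i\in\mathcal I}\zeta_i/(1-\alpha_i)$. Since $\theta\ge\varepsilon_b$,
$$\mathsf R+\theta\mathsf D\ge\Big(1-\sum_{i\in\mathcal I}\zeta_i\Big)+\sum_{i\in\mathcal I}\zeta_i\Big[1-P(k_i)+\frac{(\theta-\varepsilon_b)b}{b-k_i-T+1}\Big].$$
The right-hand side is a convex combination of numbers that are all at least $\mathsf E_b(\theta)-b\varepsilon_b$. ∎

The condition $p_{\max}\to0$ holds, for example, for Zipf popularities with exponent at most $1$ as $F\to\infty$. In this limit a threshold rule is optimal. Files up to some dimension come entirely from the SBSs, and all others come from the MBS. The threshold depends on $b$, which is why a placement can benefit from several rates.

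**Proposition 1.** *For every $T\ge1$, there is a network with $\theta>0$ in which a placement with two code rates has a strictly smaller $\mathsf C^*$ than every uniform placement.*

*Proof:* Take $F_0$ files of popularity $1/(2F_0)$ and $4F_0$ files of popularity $1/(8F_0)$. Let
$$M=3F_0,\qquad\gamma_{T+1}=\tfrac14,\qquad\gamma_{T+2}=\tfrac34,\qquad\theta=\frac{0.15}{T+2},$$
and write $a=\theta(T+1)<0.15$.

Cache the popular files with dimension $1$ and the others with dimension $2$. This fills the caches exactly, and Theorem 3 gives
$$\mathsf C^*\le\tfrac14\big(\tfrac12+a\big)+\tfrac34(0.15)=0.2375+a/4.$$

A uniform placement of dimension $1$ caches a total popularity of at most $3/4$. It therefore has
$$\sum_b\gamma_b\mathsf E_b(\theta)\ge\tfrac14\big(\tfrac14+a\big)+\tfrac34\big(\tfrac14+0.075\big)=0.30625+a/4.$$
A uniform placement of dimension at least $2$ has
$$\sum_b\gamma_b\mathsf E_b(\theta)\ge\tfrac14+\tfrac34(0.15)=0.3625.$$
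Both values exceed $0.2375+a/4$ by more than $0.06$. For large $F_0$ and $b\in\{T+1,T+2\}$, we have $\varepsilon_b\le\theta$ and $b\varepsilon_b<0.06$. The lower bound of Theorem 3 completes the proof. ∎

The optimality of uniform placement in [15] is thus a property of the protocol used there. It does not persist when the protocol is optimized as well.

## VI. Numerical Results

The table lists download rates when all files are served by the SBSs, i.e., $n=b$ in (1) and $\ell_m=1$ in Theorem 1. For reference, it also lists the single-rate value $\sum_{j=0}^{F-1}\alpha_1^j$ of [6], [8], which applies when every file has dimension $k_1$.

| $T$ | $b$ | Dimensions | Protocol of [15] | Single rate | Theorem 1 |
|---|---|---|---|---|---|
| 1 | 6 | (5,1) | 30 | 1.833 | 1.833 |
| 1 | 3 | (2,1,1) | 6 | 2.111 | 1.889 |
| 1 | 4 | (3,2,2,1,1,1) | 12 | 3.288 | 2.371 |
| 2 | 5 | (3,1,1,1,1,1) | 15 | 3.689 | 2.320 |
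| 2 | 6 | (3,3,2,2) | not applicable | 2.407 | 2.333 |

The first row has the parameters of the example in [15]. In the last column, the entries with $T=1$ are optimal by Theorem 2. Those with $T=2$ use an arbitrarily small backhaul rate.

For the network of Proposition 1 with $T=1$ and $F_0=500$, the two-rate placement has $\mathsf C^*\le0.2625$. Every uniform placement has $\mathsf C^*\ge0.328$.

## VII. Conclusion

We gave a PIR protocol for nested GRS codes in which each file contributes to the download according to its own code dimension. Without collusion, it achieves the capacity for any number of files. It remains optimal when backhaul is allowed, provided that the allowances are ordered like the dimensions. With collusion, it minimizes the weighted communication rate for any fixed positive weight as the largest popularity vanishes. Mixing code rates can then be strictly better than any uniform placement. Two questions for a fixed library are left open here: the exact optimum for $T\ge2$, and the exact optimum for backhaul allowances in arbitrary order.

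## Appendix A: Proof of Theorem 1

Use the profile of Lemma 1. The download rate in (6) follows from (4). Recovery is always exact, because the MBS supplies the missing coordinates. It remains to verify privacy and to bound the backhaul rate.

*Privacy.* A uniform polynomial of degree less than $T$ takes independent uniform values at any $T$ or fewer distinct points. Each group contains one subquery per SBS, and the draws for different groups and files are independent. Hence all coefficient vectors seen by at most $T$ SBSs are independent and uniform, under either drawing rule. The types and their order are fixed. The distribution of the queries to these SBSs is therefore the same for all requests.

*Backhaul rate.* Assume $\ell_m>0$, as otherwise there is nothing to prove. We first exhibit one choice of the coefficient vectors of file $m$ for which $\operatorname{rank}\boldsymbol G_m\ge\Lambda\ell_m$.

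By C3, each SBS has $\nu=\Lambda\ell_m/b$ marked subqueries. Since $\ell_m\le b/k_m$, we have $\nu\le\beta_m$. Give file $m$ the zero vector in all unmarked subqueries. In the marked subqueries of SBS $l$, use the unit vectors that select the stripes
$$(l-1)\nu+1,\ \dots,\ l\nu\pmod{\beta_m}.$$
Each stripe is selected at most $\lceil b\nu/\beta_m\rceil=\lceil\ell_mk_m\rceil\le k_m$ times, always at distinct SBSs. By the MDS property, the $\Lambda\ell_m$ selected code symbols are linearly independent functions of $X^{(m)}$.

In a group with label $\mathcal S$, the vector $\boldsymbol o$ is now supported on at most $b-t_{\mathcal S}$ known positions. Any $b-t_{\mathcal S}$ columns of $\boldsymbol H_{\mathcal S}$ are linearly independent, so (5) determines $\boldsymbol o$. All selected symbols are thus linear functions of $\boldsymbol G_mX^{(m)}$, which proves the rank bound.

Consequently, some minor $\Delta_m$ of $\boldsymbol G_m$ of order $\Lambda\ell_m$ is a nonzero polynomial over $\mathrm{GF}(q)$ in the coefficients of file $m$. Its degree is at most $\Lambda$, and it does not depend on $e$. By the Schwartz–Zippel lemma [19], a nonzero polynomial of degree $d$ vanishes at a uniform point over $\mathbb F$ with probability at most $d/|\mathbb F|$. Hence
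$$\mathsf R_m\le1-\ell_m+\Lambda/q^e,$$
and a large $e$ gives (6).

*Removing $\epsilon$ for $T=1$.* Let $d_i$ be the number of subqueries per SBS whose type contains $i$. The coefficient vectors of file $i$ at one SBS form a $d_i\times\beta_i$ matrix. Write $\Delta_i=\Delta_i(\boldsymbol U_1,\dots,\boldsymbol U_b)$ as a polynomial in these $b$ matrices, with $\Delta_i=1$ if $\ell_i=0$. Consider
$$\prod_{s=1}^b\ \prod_{\boldsymbol\Pi}\Delta_i(\boldsymbol\Pi\boldsymbol U_{1+s},\dots,\boldsymbol\Pi\boldsymbol U_{b+s}),$$
where indices are taken modulo $b$ and $\boldsymbol\Pi$ ranges over the $d_i\times d_i$ permutation matrices. Each factor arises from $\Delta_i$ by renaming variables. The product is therefore a nonzero polynomial whose degree does not depend on $e$. For large $e$, we can fix for each file $i$ matrices $\boldsymbol U_{i,1},\dots,\boldsymbol U_{i,b}$ over $\mathbb F$ at which it is nonzero.

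Now replace the two drawing rules. Independently for each file $i$, draw a uniform shift $s_i\in[b]$ and a uniform permutation matrix $\boldsymbol\Pi_i$.

- For the requested file $m$, send $\boldsymbol\Pi_m\boldsymbol U_{m,l+s_m}$ to SBS $l$.
- For $i\ne m$, exactly $d_i$ groups have a label containing $i$. Use the rows of $\boldsymbol\Pi_i\boldsymbol U_{i,s_i}$ as the constant polynomial vectors $\boldsymbol u_i(z)$ of these groups.

In the second case, each SBS sees a fixed row permutation of $\boldsymbol\Pi_i\boldsymbol U_{i,s_i}$. In both cases, therefore, the matrix of file $i$ at a given SBS is distributed as $\boldsymbol\Pi_i\boldsymbol U_{i,s_i}$, independently across files. Privacy is preserved. Equation (5) still holds, and $\Delta_m$ never vanishes. Thus $\mathsf R_m\le1-\ell_m$. ∎

## Appendix B: Proof of Lemma 2

If $T>b$, replace $T$ by $b$, which leaves every $\alpha_i$ equal to $1$. Let $\mathcal Z$ consist of $T-1$ SBSs with the largest values of $\mathsf H(A_l\mid Q_l)$. Number the others $1,\dots,b'$, where $b'=b-T+1$. By (2),
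$$\sum_{l=1}^{b'}\mathsf H(A_l\mid Q_l)\le\frac{b'}b\,\mathsf DL.\tag{11}$$

*Step 1: Resampled queries.* For $l\in[b']$, the conditional distribution of $Q_l$ given $Q_{\mathcal Z}$ involves only $T$ SBSs, so it does not depend on the request. Given $Q_{\mathcal Z}$, draw samples $Q_l^1,\dots,Q_l^{K^K}$ from this distribution, independently of each other and of everything else. Put $A_l^s=\phi_l(Q_l^s,Y_l)$. These samples are used only in the analysis.

Let $\Omega$ consist of $Q_{\mathcal Z}$ and all sampled queries. For $0\le N\le K^K$, let
$$\Xi_N=\big(A_{\mathcal Z},\ (A_l^s)_{l\in[b'],\,s\le N}\big),\qquad\xi_N=\mathsf H(\Xi_N\mid\Omega)/L.$$
By (2), $\xi_N\le N\mathsf D$ for $N\ge1$. If $T=1$, then $\Xi_0$ is empty and $\xi_0=0$. Define
$$h_l^N(r)=\mathsf H(A_l\mid Q_l,\Omega,\Xi_N,X^{(>r)}),\qquad g^N(r)=\frac b{b'L}\sum_{l=1}^{b'}h_l^N(r),$$
$$\iota_m^N=\mathsf I(X^{(m)};\Xi_N\mid\Omega,X^{(>m)})/L.$$

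For each $l$, the joint distribution of $(Q_l,\Omega)$ and the library is the same for all requests. So none of these quantities depends on the request. Since $(Q,\Omega)$ is independent of the library, they are also unchanged if all of $Q$ is added to the conditioning.

The function $g^N(r)$ is nondecreasing in $r$ and nonincreasing in $N$. The responses are determined by the queries and the library. This fact, (11), and the chain rule give, respectively,
$$g^N(0)=0,\qquad g^N(F)\le\mathsf D,\qquad\sum_m\iota_m^N=\xi_N.\tag{12}$$

Fix $N\le N'\le K^K$ and put $J=N'-N+1$.

*Step 2: Decoupling.* Let $l\in[b']$ and $\mathcal A\subseteq[b']\setminus\{l\}$. Suppose that $k_i>|\mathcal A|$ for all $i\le r$, and write $\Gamma=(Q_l,\Omega,X^{(>r)})$. We claim that
$$\mathsf H(A_l\mid\Xi_N,Y_{\mathcal A},\Gamma)\ge h_l^{N'}(r)-L\xi_N/J.\tag{13}$$

By the MDS property of files $1,\dots,r$, we have $\mathsf I(Y_l;Y_{\mathcal A}\mid\Gamma)=0$. Hence
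$$\mathsf I(Y_l;Y_{\mathcal A}\mid\Xi_N,\Gamma)\le\mathsf H(\Xi_N\mid\Gamma)\le L\xi_N.$$
Let $B_s=A_l^{N+s}$ for $1\le s<J$, and let $B_J=A_l$. These are functions of $(Y_l,\Gamma)$, so the chain rule gives
$$\sum_{s=1}^J\mathsf I(B_s;Y_{\mathcal A}\mid B_{[s-1]},\Xi_N,\Gamma)\le L\xi_N.$$
Some term is at most $L\xi_N/J$. For that $s$,
$$\mathsf H(B_s\mid B_{[s-1]},\Xi_N,\Gamma)\le\mathsf H(B_s\mid\Xi_N,Y_{\mathcal A},\Gamma)+L\xi_N/J.\tag{14}$$

If $s<J$, exchange $Q_l$ and $Q_l^{N+s}$. This preserves the joint distribution of $(Q_l,\Omega)$ and the library. It fixes $B_{[s-1]}$, $\Xi_N$, and $Y_{\mathcal A}$, and it only permutes two components of $\Gamma$. We may therefore replace $B_s$ by $A_l$ on both sides of (14). Since $(B_{[s-1]},\Xi_N)$ is part of $\Xi_{N'}$, the left-hand side is then at least $h_l^{N'}(r)$. This proves (13).

*Step 3: One request.* Let file $m$ be requested. By (2), the independence of the files, and the fact that $\Xi_N$ contains $A_{\mathcal Z}$,
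$$\begin{aligned}L(1-\mathsf R_m)&\le\mathsf I(X^{(m)};\Xi_N,A_{[b']}\mid Q,\Omega,X^{(>m)})\\&\le L\iota_m^N+\sum_{l=1}^{b'}h_l^N(m)-\mathsf H(A_{[b']}\mid Q,\Omega,\Xi_N,X^{(>m-1)}).\end{aligned}\tag{15}$$

Expand the last entropy by the chain rule along an ordering $l_1,\dots,l_{b'}$ of $[b']$. Let $r_j$ be the number of $i<m$ with $k_i\ge j$. Since the dimensions are ordered, these are the files $1,\dots,r_j$.

In the $j$-th term, condition additionally on $X^{(>r_j)}$ and on $Y_{\mathcal A}$, where $\mathcal A=\{l_1,\dots,l_{j-1}\}$. This can only decrease the term. The responses $A_{\mathcal A}$ are now functions of the other conditioning variables and can be dropped. The queries outside $(Q_{l_j},\Omega)$ can then be dropped too, because $(Q,\Omega)$ is independent of the library. By (13), the $j$-th term is at least
$$h_{l_j}^{N'}(r_j)-L\xi_N/J.$$
Averaging over the $b'$ cyclic orderings and substituting in (15) gives
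$$1-\mathsf R_m\le\iota_m^N+\frac{b'}bg^N(m)-\frac1b\sum_{j=1}^{b'}g^{N'}(r_j)+\frac{b'\xi_N}J.\tag{16}$$

Set $\delta_i=g^{N'}(i)-g^{N'}(i-1)\ge0$. By (12), $\sum_i\delta_i\le\mathsf D$. We also have
$$\sum_{j=1}^{b'}g^{N'}(r_j)=\sum_{i<m}\min\{k_i,b'\}\,\delta_i,\qquad\frac{b'-\min\{k_i,b'\}}b=1-\alpha_i.$$
Since $b'\le b$, inequality (16) implies (7) with
$$\eta_m=\iota_m^N+\big(g^N(m)-g^{N'}(m)\big)+b\,\xi_N/J\ \ge0.\tag{17}$$

*Step 4: Choice of $N$ and $N'$.* If $T=1$, take $N=N'=0$. Then every term in (17) vanishes.

In general, telescoping gives
$$\sum_{s=0}^{K-1}\sum_mp_m\Big(g^{K^s}(m)-g^{K^{s+1}}(m)\Big)\le\mathsf D.$$
Choose $s$ for which the inner sum is at most $\mathsf D/K$, and take $N=K^s$ and $N'=K^{s+1}$. Then $\xi_N\le N\mathsf D\le K^{K-1}\mathsf D$ and $J>N(K-1)$. By (12) and (17),
$$\sum_mp_m\eta_m\le p_{\max}K^{K-1}\mathsf D+\frac{\mathsf D}K+\frac{b\,\mathsf D}{K-1},$$
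which implies (8). ∎

## References

[1] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[2] V. Bioglio, F. Gabry, and I. Land, "Optimizing MDS codes for caching at the edge," in *Proc. IEEE GLOBECOM*, 2015.

[3] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

[4] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[5] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[6] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

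[7] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, vol. 1, no. 1, 2017.

[8] R. G. L. D'Oliveira and S. El Rouayheb, "One-shot PIR: Refinement and lifting," arXiv:1810.05719.

[9] L. Holzbaur, R. Freij-Hollanti, J. Li, and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552.

[10] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

[11] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[12] R. Sun, R. Tao, J. Xu, and Y. Zhang, "A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond," arXiv:2603.10769.

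[13] S. Vithana, K. Banawan, and S. Ulukus, "Semantic private information retrieval," arXiv:2003.13667.

[14] M. Nomeir, A. Aytekin, and S. Ulukus, "The capacity of semantic private information retrieval with colluding servers," arXiv:2507.15818.

[15] S. Kumar, A. Graell i Amat, E. Rosnes, and L. Senigagliesi, "Private information retrieval from a cellular network with caching at the edge," *IEEE Trans. Commun.*, vol. 67, no. 7, pp. 4900–4912, 2019. Statements are quoted from arXiv:1809.00872.

[16] S. Kumar, A. Graell i Amat, and E. Rosnes, "Private information retrieval in wireless coded caching," in *Proc. IEEE SPAWC*, 2019.

[17] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. IEEE FOCS*, 2011.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

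[19] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, no. 4, 1980.
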